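# The limit laws of plug-in estimates for law-invariant coherent risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all limit laws of $n^\beta[\rho(F_n)-\rho(F)]$ for independent identically distributed data. Here $\rho$ ranges over the law-invariant coherent risk measures with a standard continuity property, and $F$ over the distributions without an atom at their worst outcome. For $\beta>1/2$ there are no limit laws. For $\beta=1/2$ they are exactly the mixtures of uniformly bi-Lipschitz images of the normal law. For $0<\beta<1/2$ every probability law occurs, even for one fixed $F$ with a smooth density. For a suitable $2$-dependent stationary sequence, every probability law occurs already at $\beta=1/2$.

## 1 Introduction

Coherent risk measures were axiomatized by Artzner et al. (1999). The law-invariant ones are functionals $\rho(F)$ of a distribution function, and they are usually estimated by their value $\rho(F_n)$ at the empirical distribution function. They range from the expected loss to the worst loss. At these two ends the possible limit laws of the estimate are classical: the stable laws and the extreme value laws. We ask which laws are possible in between.

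Central limit theorems for subclasses were proved by Pflug and Wozabal (2010), Beutner and Zähle (2010) and Dentcheva et al. (2017). Belomestny and Krätschmer (2012) treated general risk measures. Under a continuity condition on $\rho$, a smoothness condition on $F$ and an integrability condition linking the two, they showed that $\sqrt n[\rho(F_n)-\rho(F)]$ converges in law to the maximum of a centered Gaussian process. Krätschmer et al. (2015) obtained such limits from a differentiability property. These results leave open how much of the conclusion is due to coherence and how much to the additional conditions.

We answer this question by classifying the limit laws at every polynomial rate. We keep the continuity condition and assume only that $F$ has no atom at its worst outcome. At rate $\sqrt n$, coherence forces the limit to be the law of $g(Z,W)$, where $Z,W$ are independent standard normal variables and $g$ is increasing and uniformly bi-Lipschitz in its first argument. It forces nothing else. For example, the Cauchy and Laplace laws are limits at rate $\sqrt n$, while the Gumbel and chi-square laws never are. Faster rates are impossible, and at each slower polynomial rate every law occurs. All our examples converge along the full sequence and are centered at the true value $\rho(F)$.

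Section 2 fixes the notation. Section 3 contains the results for independent data and Section 4 the result for dependent data. The constructions are stated in Section 5 and proved in Section 6. The theorems are derived in Section 7. The appendix gives criteria for membership in the class of limit laws.

## 2 Main setup

Let $\mathcal X$ be a vector space of integrable random variables on an atomless probability space, containing the bounded ones. Negative values are losses. A *law-invariant coherent risk measure* is a real functional $X\mapsto\rho(F_X)$ on $\mathcal X$ which is nonincreasing and sublinear, and satisfies $\rho(F_{X+c})=\rho(F_X)-c$. Its *associated distortion function* $\psi_\rho(t)$ is the risk of a unit loss that occurs with probability $t$.

A *concave distortion function* is a concave nondecreasing map $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. It defines the coherent risk measure
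$$\rho_\psi(F)=\int_{-\infty}^0\psi(F(x))\,dx-\int_0^\infty[1-\psi(F(x))]\,dx. \tag{1}$$
On distributions with bounded support, every law-invariant coherent risk measure equals $\sup_{\psi\in\Psi}\rho_\psi$ for a set $\Psi$ of such functions (Kusuoka (2001), Jouini et al. (2006)). Necessarily $\psi\le\psi_\rho$ for $\psi\in\Psi$.

For $0<\theta<1$, let $\mathcal X_\theta$ consist of all $X$ with $\int_0^\infty\mathbb P(|X|>x)^\theta dx<\infty$. It contains $L^p$ for $p>1/\theta$. If $\psi(x)\le Cx^\theta$ uniformly over $\Psi$, then $\sup_\Psi\rho_\psi$ is a finite law-invariant coherent risk measure on $\mathcal X_\theta$. We call it a *risk measure of order $\theta$*.

Throughout, $q_F$ is the quantile function of $F$. The variables $Z,W$ are independent and standard normal, with distribution function $\Phi$ and density $\phi$.

**Definition 2.1.** The class $\mathcal B$ consists of the laws of $g(Z,W)$, where $g:\mathbb R^2\to\mathbb R$ is nondecreasing in its second argument and, for some $0<a\le b<\infty$,
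$$a(z'-z)\le g(z',w)-g(z,w)\le b(z'-z)\qquad(z\le z',\ w\in\mathbb R).\tag{2}$$

**Remark 2.2.** Equivalently, $\mathcal B$ consists of the laws of $H(Z)$, where $H$ is a random function, independent of $Z$, with all difference quotients in a fixed interval $[a,b]\subset(0,\infty)$. Indeed, given $H$, let $g(z,w)$ be the $\Phi(w)$-quantile of $H(z)$. Then (2) holds, and $g(Z,W)$ has the law of $H(Z)$.

## 3 Main results

Let $X_1,X_2,\dots$ be independent with common distribution function $F$. We use two assumptions. The first is the continuity condition of Belomestny and Krätschmer (2012), and it holds for every risk measure of order $\theta$.

**(AC)** $\mathcal X$ is a vector lattice, $\psi_\rho(0+)=0$, and $\rho(F_{-(X-k)^+})\to0$ as $k\to\infty$ for every nonnegative $X\in\mathcal X$.

**(AE)** $F$ has no atom at the left end of its support. Equivalently, $q_F$ is not constant near $0$.

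Condition (AE) holds if $F$ is continuous or if the losses are unbounded. For $\beta>0$, let $\mathcal L_\beta$ be the set of all laws on $\mathbb R$ that are weak limits of $n^\beta[\rho(F_n)-\rho(F)]$ for some pair $(\rho,F)$ satisfying (AC) and (AE).

**Theorem 3.1.** *We have*
$$\mathcal L_\beta=\begin{cases}\emptyset,&\beta>1/2,\\ \mathcal B,&\beta=1/2,\\ \text{all probability laws on }\mathbb R,&0<\beta<1/2.\end{cases}$$
*More precisely, let $N$ be a Poisson variable with mean one.*

*(i) Assume (AE) and that $\psi_\rho(t)<1$ for some $t>0$. Let $b_n$ be arbitrary constants. Every weak limit of a subsequence of $\sqrt n[\rho(F_n)-b_n]$ belongs to $\mathcal B$. If $a_n/\sqrt n\to\infty$, then $a_n|\rho(F_n)-b_n|\to\infty$ in probability.*

*(ii) For every $\mu\in\mathcal B$ there are $c>0$ and a risk measure $\rho$ of order $1/2$ such that $\sqrt n[\rho(F_n)-\rho(F)]\Rightarrow\mu$ for $F=F_{-cN}$.*

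*(iii) Let $0<\theta<\beta<1/2$. For every law $\mu$ there is a risk measure $\rho$ of order $\theta$ such that $n^\beta[\rho(F_n)-\rho(F)]\Rightarrow\mu$ for $F=F_{-N}$.*

The variety of limits is not confined to discrete data.

**Theorem 3.2.** *There is a distribution function $F$, with a strictly positive $C^\infty$ density on $(-\infty,0)$, no mass elsewhere and all exponential moments finite, for which the following holds.*

*(i) Let $0<\theta<\beta<1/2$. Every law is the limit of $n^\beta[\rho(F_n)-\rho(F)]$ for some $\rho$ of order $\theta$.*

*(ii) There is $\sigma>0$ such that, for every law $\nu$ on $[0,\infty)$, the convolution $\mathcal N(0,\sigma^2)*\nu$ is the limit of $\sqrt n[\rho(F_n)-\rho(F)]$ for some $\rho$ of order $1/2$.*

The proofs are given in Section 7.

**Remark 3.3.** The two exclusions in Theorem 3.1(i) are needed. For a Bernoulli loss of probability $\alpha$, the average value at risk at level $\alpha$ has a multiple of $Z\wedge0$ as its limit. For uniform data, the worst loss converges at rate $n$.

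**Remark 3.4.** Every law in $\mathcal B$ has a continuous, strictly increasing distribution function (Lemma A.1). So under (AC) and (AE), the mere existence of a limit at rate $\sqrt n$ makes the subsampling intervals of Politis and Romano (1994) asymptotically exact at every level. On the other hand, it implies nothing about moments, unimodality or the sign of the asymptotic bias.

**Example 3.5.** The class $\mathcal B$ contains $\mathcal N(0,\sigma^2)*\nu$ for every $\sigma>0$ and every law $\nu$, so it is weakly dense. By Lemma A.1 it also contains the Cauchy, Student, Laplace and logistic laws. It contains no law with an atom, no law supported on a half-line and no extreme value law.

**Discussion.** The maxima of Gaussian processes found by Belomestny and Krätschmer (2012) have subgaussian tails. Theorem 3.2(ii) meets all their hypotheses except the integrability condition. Without that condition the limit can therefore exist and have infinite mean.

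For sums, the subsequential limits (the infinitely divisible laws) form a much larger class than the limits along the full sequence. By Theorem 3.1, the two classes coincide here at rate $\sqrt n$.

The closest classifications that we know concern linear combinations of order statistics. Stigler (1973) showed that gaps in the support make trimmed means asymptotically non-normal, and gaps are also the source of nonlinearity in our examples. Subsequential limits of trimmed sums were described by Csörgő et al. (1988) and Griffin and Pruitt (1989). Mason and Shorack (1992) characterized asymptotic normality of L-statistics with regularly varying scores. For general risk measures, Bartl and Tangpi (2023) gave examples of slow uniform convergence, and Kania (2026) characterized uniform consistency on bounded supports. Neither work concerns limit laws.

Our risk measures are built for the purpose, and the choice of $F$ matters. For normal data, $\rho(F_n)$ is a convex function of a Gaussian vector. By Ehrhard (1983), $\Phi^{-1}$ composed with its distribution function is then concave, which excludes a Cauchy limit. We do not classify the limits for a given $F$, and we do not claim that Theorem 3.2(ii) lists all limits for smooth densities.

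## 4 Extension to dependent data

Belomestny and Krätschmer (2012) also treat stationary sequences with exponentially decaying strong mixing coefficients. In that class the restriction to $\mathcal B$ disappears.

**Theorem 4.1.** *There is a strictly stationary $2$-dependent sequence in $\mathcal X_{1/2}$, with marginal $F$ satisfying (AE), such that every law on $\mathbb R$ is the limit of $\sqrt n[\rho(F_n)-\rho(F)]$ for some $\rho$ of order $1/2$.*

The proof is given in Section 7.

## 5 Auxiliary results

The plan is as follows. For each sample size and each typical sample, we prescribe the value of the estimate and choose one $\rho_\psi$ that takes this value. The risk measure is the supremum of all these functionals, in the manner of the extension formula of McShane (1934). We must then show that none of them is too large at another typical sample, possibly of a different size. The reason this works is that the fluctuations at many nearly independent tail levels reveal the sample size, so that kinks of $\psi$ at these levels penalize a wrong size.

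Let $N_i$ be Poisson with mean one and $\varepsilon_i$ Bernoulli with mean $1/2$, all independent. We use two sequences of losses:
$$\text{Model I: }\ \xi_i=N_i,\qquad\qquad\text{Model II: }\ \xi_i=\varepsilon_i(1-\varepsilon_{i-1})N_i.$$
Model II is $1$-dependent and satisfies $\xi_i\xi_{i+1}=0$.

A *tail sequence* is a summable nonincreasing sequence $s=(s_k)_{k\ge1}$ in $[0,1]$. Put $t_k=\mathbb P(\xi_1\ge k)$ and $s^n_k=n^{-1}\sum_{i\le n}1_{\{\xi_i\ge k\}}$. In both models $t_k\le1/k!$ and
$$\frac1{2(k+1)}\le\frac{t_{k+1}}{t_k}\le\frac1{k+1},\qquad \frac{t_l}{t_k}\le\frac{k!}{l!}\le\Big(\frac el\Big)^{l-k}\quad(k\le l).\tag{3}$$
The indicators in $s_k^n$ are not positively correlated, so
$$\mathbb E|s^n_k-t_k|\le\sqrt{t_k/n}.\tag{4}$$
We call $s$ *close up to level $K$* if $\sum_{l\ge k}|s_l-t_l|\le t_k/2$ for all $k\le K$. By (3) and (4), this fails for $s^n$ with probability at most $C/\sqrt{nt_K}$. Finally, let $\ell(v)=3v_1+5\sum_{k\ge2}v_k$.

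**Lemma 5.1.** *Let $0<\theta\le1/2$. Suppose that for each large $m$ we are given*

- *weights $0\le\kappa^m_k\le Ct_k^{\theta-1}$, vanishing above some level $K_m$, such that $\kappa^m_k\to\kappa_k$ for each $k$;*
- *a nonempty set $\mathcal T_m$ of tail sequences that are close up to level $K_m$;*
- *a function $\tau_m$ on $\mathcal T_m$, such that $\sup_{r\in\mathcal T_m}(\|r-t\|_1+|\tau_m(r)|)\to0$.*

*For $r\in\mathcal T_m$ put*
$$P_{m,r}(s)=\tau_m(r)+\ell(s-r)+\sum_k\kappa^m_k\Big[\sum_{l>k}(s_l-r_l)-(r_k-s_k)^+\Big],\tag{5}$$
*and assume that $P_{m,r}(t)\le0$ for all large $m$ and all $r\in\mathcal T_m$.*

*Then there is $M>0$, depending only on $t$ and $(\kappa_k)$, with the following property. For every large $m_0$ there are concave distortion functions $\psi_{m,r}$ $(m\ge m_0,\ r\in\mathcal T_m)$ which define a risk measure $\rho$ of order $\theta$, and for which $R_{m,r}(s)=M\sum_k\psi_{m,r}(s_k)$ and $R=\sup_{m,r}R_{m,r}$ satisfy*
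$$R_{n,s}(s)-R(t)=\tau_n(s),\qquad R_{m,r}(s)-R(t)\le P_{m,r}(s)\qquad(n\ge m_0,\ s\in\mathcal T_n).\tag{6}$$
*Moreover, if $X^-$ is integer-valued with tail sequence $s$, and $F_X(0)\ge3/4$, then*
$$M\rho(F_X)=R(s)-\mathbb EX^+.\tag{7}$$

The next lemma is the penalty for a wrong sample size. For a finite set $D$ with $d$ elements, write $A=d^{1/10}$. A real sequence $Y$ is *balanced on $D$* if, for both signs,
$$\max_{k\in D}|Y_k|<A,\qquad\Big|\sum_{k\in D}Y_k^\pm-\frac d{\sqrt{2\pi}}\Big|<A\sqrt d.$$
Put $w_D(Y)=d^{-1/2}\sum_DY_k$. A balanced sequence has $|w_D(Y)|\le2A$, and $d/3\le\sum_DY_k^\pm\le d/2$ if $d$ is large.

Fix $\Lambda\ge1$ and put $\zeta(x)=\min(x,\Lambda x)$. Let $\mathcal G$ be the set of functions as in Definition 2.1 with $a=1$ and $b=\Lambda$. Let $\mathcal G_d$ consist of those $g\in\mathcal G$ that are $A$-Lipschitz in $w$ and satisfy $|g(z,w)-z|\le A$.

**Lemma 5.2.** *Fix $C_1$, and let $d=|D|$ be large and $|D\triangle D'|\le C_1$. Let $Y$ be balanced on $D$ and $Y'$ on $D'$, and put $w=w_D(Y)$, $w'=w_{D'}(Y')$. Then for $g\in\mathcal G_d$, $|z|,|z'|\le2A$ and all $\lambda>0$,*
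$$\lambda g(z',w')+\zeta(z-\lambda z')-\sum_{k\in D'}(\lambda Y'_k-Y_k)^+\le g(z,w)-A^2|\lambda-1|+C/A,$$
*where $C$ depends only on $C_1$ and $\Lambda$.*

**Lemma 5.3.** *For $g\in\mathcal G$ there are $g_d\in\mathcal G_d$, for all large $d$, such that $g_d\to g$ almost everywhere and $\|g_{d+1}-g_d\|_\infty\to0$. If $g(z,w)=z+h(w)$, we may take $g_d(z,w)=z+h_d(w)$, with $h_d\ge0$ if $h\ge0$.*

These lemmas yield two constructions.

**Proposition 5.4.** *Fix one of the two models and $\Lambda\ge1$. There are constants $\sigma,M>0$ and an increasing function $f$, with $f(0)=0$ and $f(\xi_1)\in\mathcal X_{1/2}$, such that the following holds. For every $g\in\mathcal G$ there are a risk measure $\rho$ of order $1/2$ and a function $R$ satisfying (7), for which*
$$\Big(n^{-1/2}\sum_{i\le n}[f(\xi_i)-\mathbb Ef(\xi_1)],\ \sqrt n\,[R(s^n)-R(t)]\Big)\Rightarrow\big(\sigma Z,\ g(\sigma Z,W)\big).$$

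**Proposition 5.5.** *Let $X_i=-N_i$ and $0<\theta<\beta<1/2$. There is $M>0$ such that, for every nondecreasing $h:\mathbb R\to\mathbb R$, some risk measure $\rho$ of order $\theta$ satisfies $Mn^\beta[\rho(F_n)-\rho(F)]\Rightarrow h(W)$.*

## 6 Proofs of the auxiliary results

**Proof of Lemma 5.1.** Fix $t_2<u_1<u_2<t_1<u_3<u_4<3/4$. For $p\in[3,5]$ and $p'\in[1,3]$, let $\chi_{p,p'}$ be the concave function that vanishes at $0$ and has slopes $5,p,3,p',1$ on the five intervals into which $u_1,\dots,u_4$ divide $[0,1]$. If $s_2<u_1$ and $u_2<s_1<u_3$, then
$$\sum_k\chi_{p,p'}(s_k)=\ell(s)+c(p),$$
where $c$ is affine and strictly increasing. This applies to $t$, and to all $s\in\mathcal T_n$ for large $n$.

Put $\varphi_{m,r}(x)=\sum_k\kappa^m_k(x\wedge r_k)$ and $\varphi_\infty(x)=\sum_k\kappa_k(x\wedge t_k)$. Closeness gives $r_k\le2t_k$ and $\sum_{l\ge k}r_l\le3t_k$ for $k\le K_m$. Splitting the sum at $t_k=x$ and using (3), we get $\varphi_{m,r}(x)\le Cx^\theta$.

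The index $k$ contributes at most $Ckt_k^\theta$ to each of
$$\varphi_{m,r}(1),\qquad\sum_l\varphi_{m,r}(r_l),\qquad\sum_l\varphi_{m,r}(t_l).$$
By dominated convergence, the first tends to $\varphi_\infty(1)$ and the other two to $\sum_l\varphi_\infty(t_l)$, uniformly in $r\in\mathcal T_m$.

Let $M=(\chi_{4,2}+\varphi_\infty)(1)$ and $R_0=\sum_l(\chi_{4,2}+\varphi_\infty)(t_l)$. Define $\psi_{m,r}=(\chi_{p,p'}+\varphi_{m,r})/M$. Here $p$ is chosen so that $R_{m,r}(r)=R_0+\tau_m(r)$, and then $p'$ so that $\psi_{m,r}(1)=1$. We have $(p,p')\to(4,2)$ uniformly in $r$. So for large $m$ these are concave distortion functions, bounded by $Cx^\theta$.

The difference $s_l\wedge r_k-r_l\wedge r_k$ is at most $0$ for $l<k$, equals $-(r_k-s_k)^+$ for $l=k$, and is at most $s_l-r_l$ for $l>k$. Hence $R_{m,r}(s)\le R_0+P_{m,r}(s)$ for $s\in\mathcal T_n$ and for $s=t$. In particular $R_{m,r}(t)\le R_0$. Since $R_{m,r}(t)\to R_0$, we obtain $R(t)=R_0$, and (6) follows. Finally, (7) follows from (1), because every $\psi_{m,r}$ has slope $1/M$ on $[3/4,1]$. ∎

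**Proof of Lemma 5.2.** Let $\Pi\ge0$ be the sum over $D'$, and bound it below by the sum over $D\cap D'$. The quantity $(x-y)^+$ dominates each of $x-y$, $x^+-y^+$ and $y^--x^-$. Hence
$$\Pi\ge\sqrt d\,(\lambda w'-w)-C(1+\lambda)A,\qquad \Pi\ge\frac{d\,|\lambda-1|}{\sqrt{2\pi}}-C(1+\lambda)A\sqrt d.$$
Since $\sqrt d=A^5$ and $1+\lambda\le2+|\lambda-1|$, for large $d$ this gives
$$A(\lambda w'-w)^+\le A^{-4}\Pi+CA^{-3}(2+|\lambda-1|),\qquad 3A^{-7}\Pi\ge A^3|\lambda-1|-C/A.$$
The definition of $\mathcal G_d$ gives
$$\lambda g(z',w')\le g(\lambda z',\lambda w')+CA^2|\lambda-1|$$
and
$$g(\lambda z',\lambda w')+\zeta(z-\lambda z')\le g(z,\lambda w')\le g(z,w)+A(\lambda w'-w)^+.$$
Since $A^{-4}+3A^{-7}\le1$, the left side of the assertion is at most $g(z,w)-(A^3-CA^2)|\lambda-1|+C/A$. ∎

**Proof of Lemma 5.3.** Let $[x]_j$ be the projection of $x$ onto $[-j,j]$. For $j\in\mathbb N$ put
$$g^{(j)}(z,w)=z-[z]_j+j\int_0^{1/j}g([z]_j,[w]_j+u)\,du.$$
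This function lies in $\mathcal G$, is Lipschitz in $w$ uniformly in $z$, and differs from $z$ by a bounded function. As $j\to\infty$ it tends to $g(z,w+)$, which equals $g(z,w)$ almost everywhere. Interpolate linearly between integer values of $j$, and take $g_d=g^{(j_d)}$, where $j_d\to\infty$ with sufficiently small steps. ∎

In the next two proofs we compare $s\in\mathcal T_n$ with $r\in\mathcal T_m$. We write
$$Y_k=\sqrt{n/t_k}\,(s_k-t_k),\qquad\lambda=\sqrt{n/m},$$
and a prime marks the corresponding quantity for $(m,r)$. Thus $\sqrt{n/t_k}\,(r_k-s_k)=\lambda Y'_k-Y_k$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the $s,m,r$ under consideration.

**Proof of Proposition 5.4.**

*Step 1: weights.* Let $\ell_k$ be the coefficients of $\ell$, and define recursively
$$\alpha_k=\ell_k+\sum_{i<k}\kappa_i,\qquad\kappa_k=(\Lambda-1)\alpha_k+t_k^{-1/2}1_{\{4,4^2,4^3,\dots\}}(k).$$
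Then $\alpha_l\le5\Lambda^l+\sum_{k=4^j<l}\Lambda^{l-k}t_k^{-1/2}$. By (3), $\sum_{l>k}\Lambda^{l-k}\sqrt{t_l/t_k}\le C/\sqrt k$. Hence $\sum_l\alpha_l\sqrt{t_l}<\infty$, and $\kappa_k\le Ct_k^{-1/2}$.

Put $f(k)=\sum_{l\le k}\alpha_l$. Then $f(\xi_1)\in\mathcal X_{1/2}\subset L^2$. Put also $z=\sqrt n\sum_l\alpha_l(s_l-t_l)$. For $s=s^n$, this is the first component in the assertion.

*Step 2: Gaussian limits.* Let $D=\{4,\dots,4^d\}$. For fixed $d$ and $s=s^n$, the central limit theorem for $1$-dependent sequences shows that $(z,(Y_k)_{k\in D})$ converges to a centered Gaussian vector $(z^*,Y^*)$. Let $c_*=1$ in Model I and $c_*=3$ in Model II, so that $c_*t_1<1$. The limiting covariance of $Y_k$ and $Y_l$ is
$$\Sigma_{kl}=(1-c_*t_k)\sqrt{t_l/t_k}\in[0,2^{-(l-k)/2}]\qquad(k\le l).$$
Moreover, $\operatorname{Cov}(z^*,Y^*_k)=\sum_l\alpha_l\sqrt{t_l}\,\Sigma_{kl}$ is summable in $k$, and
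$$\sigma^2:=\operatorname{Var}z^*=\mathbb Ef(\xi_1)^2-c_*(\mathbb Ef(\xi_1))^2\ge(1-c_*t_1)\,\mathbb Ef(\xi_1)^2>0.$$

As $d\to\infty$, the covariance matrix of $(z^*,w_D(Y^*))$ therefore tends to that of $(\sigma Z,W)$, and the laws converge in total variation. With $g_d$ from Lemma 5.3, it follows that
$$\big(z^*,g_d(z^*,w_D(Y^*))\big)\Rightarrow(\sigma Z,g(\sigma Z,W)).$$
The sums $\sum_D(Y^*_k)^\pm$ have mean $d/\sqrt{2\pi}+O(1)$. Their variance is $O(d)$ by the Gaussian Poincaré inequality, since $\Sigma$ has bounded row sums. Also $\max_D|Y_k^*|=O_{\mathbb P}(\sqrt{\log d})$. So $Y^*$ is balanced on $D$ with probability tending to one.

*Step 3: typical samples.* We choose integers $n_d\ge d^4n_{d-1}$ and use the index $d$ for $n_d\le n<n_{d+1}$. Let $\delta_d^2=\sum_{l>4^{d-1}}\alpha_l\sqrt{t_l}$. Let $\mathcal T_n$ consist of the $s$ that are close up to level $4^d$, have $Y$ balanced on $D$, and satisfy
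$$\sqrt n\sum_l\alpha_l|s_l-t_l|\le A,\qquad\sqrt n\sum_{l>4^{d-1}}\alpha_l|s_l-t_l|\le\delta_d.$$
Put $w=w_D(Y)$, $\tau_n(s)=n^{-1/2}g_d(z,w)$ and $\kappa^n_k=\kappa_k1_{\{k\le4^d\}}$.

By Step 2, (4) and Markov's inequality, the $n_d$ can be taken so large that $\mathbb P(s^n\in\mathcal T_n)\to1$ and $(z,g_d(z,w))\Rightarrow(\sigma Z,g(\sigma Z,W))$ for $s=s^n$. In view of (6), it remains to verify that $P_{m,r}(t)\le0$ and
$$\sqrt nP_{m,r}(s)\le g_d(z,w)+o(1).\tag{8}$$

*Step 4: comparison.* In (5), the linear coefficient of $s_l-r_l$ equals $\alpha_l$ for $l\le4^{d'}$ and lies in $[0,\alpha_l]$ otherwise. The function $\zeta(x)=x-(\Lambda-1)x^-$ is positively homogeneous, superadditive and $\Lambda$-Lipschitz. With $\Pi=\sum_{D'}(\lambda Y_k'-Y_k)^+$, we therefore have
$$\sqrt nP_{m,r}(s)\le\lambda g_{d'}(z',w')+\zeta(z-\lambda z')-\Pi+2\Lambda\sqrt n\sum_{l>4^{d'}}\alpha_l|s_l-r_l|.\tag{9}$$
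The right side is at most $C(A+\lambda A')-\Pi$. Choose $m_0$ so that $d'/3-CA'\ge1$ for $m\ge m_0$. For $s=t$, the same estimate gives $\sqrt mP_{m,r}(t)\le CA'-d'/3\le0$.

To prove (8), note that $g_d(z,w)\ge-2A$, and distinguish three cases.

- Let $|d-d'|\le1$. The last term in (9) is at most $2\Lambda(\delta_d+\lambda\delta_{d'})$, and $\|g_d-g_{d'}\|_\infty=o(1)$. By Lemma 5.2, the right side of (9) is at most $g_d(z,w)-A^2|\lambda-1|+(1+\lambda)o(1)$. This gives (8).
- Let $d'\le d-2$. Then $\lambda\ge d^2$, and $\Pi\ge\sum_{D'}(\lambda(Y_k')^+-Y_k^+)\ge\lambda d'/3-d/2$. So the right side is at most $CA+d/2-d^2$, which is below $-2A$ for large $n$.
- Let $d'\ge d+2$. Then $\lambda\le(d')^{-2}$, and $\Pi\ge\sum_D(Y_k^--\lambda(Y_k')^-)\ge d/3-1$. So the right side is at most $C(A+1)+1-d/3$, again below $-2A$ for large $n$. ∎

**Proof of Proposition 5.5.** Put $\gamma=1/2-\beta$ and $\Lambda=1$, and take $h_d$ from Lemma 5.3.

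*Step 1: typical samples.* Let $K=K(n)$ be the largest $k$ with $nt_k\ge1$. Then $n\ge K!$ and $nt_{K-1}\ge K$. Let $D=\{K-d,\dots,K-1\}$ and $w=w_D(Y)$. For fixed $d$ and $s=s^n$, Lindeberg's theorem and (3) show that $(Y_k)_{k\in D}$ converges to a standard normal vector.

We can therefore choose a nondecreasing $d=d(K)\to\infty$, with increments at most one and $d\le\log\log K$, such that for $s=s^n$ the sequence $Y$ is balanced on $D$ with probability tending to one, and $h_d(w)\Rightarrow h(W)$. Note that $d^d=K^{o(1)}$.

Put $V_k=\sqrt{n/t_k}\sum_{l>k}(s_l-t_l)$. Let $\mathcal T_n$ consist of the $s$ with the following properties:

- (a) $s$ is close up to level $K-1$, $\sqrt n\|s-t\|_1\le d$, and $Y$ is balanced on $D$;
- (b) $|Y_k|\le d\,3^{|K-k|}$ and $|V_k|\le\sqrt{d/K}\,3^{|K-k|}$ for all $k$;
- (c) $s_k=0$ whenever $nt_k\le d^{-1/2}$.

For $s=s^n$ we have $\mathbb E|Y_k|\le1$ and $\mathbb E|V_k|\le C/\sqrt k$. Since $K/k\le1+|K-k|$, Markov's inequality gives $\mathbb P(s^n\in\mathcal T_n)\to1$.

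*Step 2: weights.* Put $\tau_m(r)=m^{-\beta}h_{d'}(w')$. For $k<K'$ put
$$\kappa_k^m=m^\gamma\omega_kt_k^{-1/2},\qquad\omega_k=\min\{(d')^{k-K'+d'},\ m^{-\gamma}t_k^{\theta-1/2}\},$$
and let the other weights vanish. Then $\kappa^m_k\le t_k^{\theta-1}$. For fixed $k$, equality holds for large $m$, because $m\ge K'!$. By (3),
$$t_{K'-d'}\le(2K'+2)^{d'+1}/m=m^{-1+o(1)}\qquad(m\to\infty).\tag{10}$$
Since $1/2-\theta>\gamma$, we have $\omega_k\ge1$ on $D'$ for large $m$.

By (b), for $d'\ge6$,
$$\sum_{k<K'}\omega_k|V_k|\le\sqrt{d/K}\;3^{|K-K'|}(d')^{d'}.\tag{11}$$
Applied to $r$, this gives $\sum_k\omega_k|V'_k|+5m^{-\gamma}d'\le\epsilon_m$ for some sequence $\epsilon_m\to0$. So (5) yields $n^\beta P_{m,r}(s)\le\lambda^{-2\gamma}Q$, where
$$Q=\lambda[h_{d'}(w')+\epsilon_m]+5m^{-\gamma}d+\sum_{k<K'}\omega_k\big[V_k-(\lambda Y'_k-Y_k)^+\big].\tag{12}$$

Choose $m_0$ so that $A'+\epsilon_m-d'/3\le-2$ for $m\ge m_0$. The same computation with $s=t$ gives $m^\beta P_{m,r}(t)\le A'+\epsilon_m-d'/3\le0$. By (6) and (7), it remains to show that
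$$\lambda^{-2\gamma}Q\le h_d(w)+o(1).\tag{13}$$
Recall that $|h_d|\le A$. Put $C_0=\lceil4/\gamma\rceil\ge8$ and $i=|K-K'|$.

*Case 1: $i\le C_0$.* Here $|D\triangle D'|\le3C_0$ and $\|h_d-h_{d'}\|_\infty=o(1)$. By (11) and Lemma 5.2 with $z=z'=0$,
$$Q\le x-\tfrac12A^2|\lambda-1|,\qquad\text{where }x=h_d(w)+o(1).$$
Since $|x|\le2A$ and $|1-\lambda^{2\gamma}|\le|1-\lambda|$, we get $Q\le\lambda^{2\gamma}x$ for large $n$. This is (13).

*Case 2: $K'<K-C_0$.* By (3), $\lambda^2\ge t_{K'+1}/t_K\ge(K/e)^{i-1}$. So $\lambda\ge3^iK$ for large $n$. By (b) and (11),
$$5d+\sum_{k<K'}\omega_k|V_k|+\sum_{k\in D'}|Y_k|\le3^iK^{o(1)}\le\lambda.$$
Thus $Q\le\lambda(A'+\epsilon_m-d'/3)+\lambda\le-\lambda$. It follows that $\lambda^{-2\gamma}Q\le-\lambda^{2\beta}\le-K^{2\beta}\le-A$.

*Case 3: $K'>K+C_0$.* Let $j$ be the first index with $nt_j\le d^{-1/2}$. By (3), $j\in\{K+1,K+2\}$ and $nt_j\ge d^{-1/2}/(2j)$. We have $s_j=0$ and $r_j\ge t_j/2$, so
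$$\lambda Y'_j-Y_j\ge\tfrac12\sqrt{nt_j}\ge c\,d^{-1/4}K^{-1/2}.$$
Also $V_k\le0$ for $k\ge j-1$. For $k<j$ and large $n$, (3) gives
$$\omega_k/\omega_j\le\max\{(d')^{k-j},(t_j/t_k)^{1/2-\theta}\}\le d^{k-j}.$$
By (b), therefore,
$$\sum_{k\le j-2}\omega_k|V_k|\le\omega_j\sqrt{d/K}\sum_{u\ge2}(3/d)^u\le C\omega_jd^{-3/2}K^{-1/2}.$$
Hence the sum in (12) is at most $-\tfrac c2\,\omega_jd^{-1/4}K^{-1/2}$ for large $n$.

Next, $\lambda^{-2}\ge t_{K+1}/t_{K'}\ge(K'/e)^{i-1}$. Since $\gamma i\ge4$, for large $n$ we have
$$\lambda^{-2\gamma}\omega_j\ge\min\{(K'/e)^{\gamma(i-1)}(d')^{-i},\ n^{\beta-\theta}\}\ge\min\{(K')^{\gamma i/4},\ n^{\beta-\theta}\}\ge K.$$
The other terms in (12) contribute at most $\lambda^{2\beta}(A'+\epsilon_m)+5n^{-\gamma}d=o(1)$ to $\lambda^{-2\gamma}Q$. Thus $\lambda^{-2\gamma}Q\le o(1)-\tfrac c2d^{-1/4}\sqrt K\le-A$. This completes the proof of (13). ∎

## 7 Proof of the main results

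**Proof of Theorem 3.1(i).** We isolate a binomial variable inside the sample. This device comes from the theory of concentration functions; see Aizenman et al. (2009).

Choose $t^*>0$ with $c:=1-\psi_\rho(t^*)>0$. By concavity, every $\psi\in\Psi$ has slope at least $c$ on $[0,t^*]$, and at most $1/u$ on $[u,1]$. By (AE) there are $0<v_1<v_2<v_3<v_4<t^*/2$ with $v_2-v_1=v_4-v_3=:v$ and $q_F(v_2)<q_F(v_3)$. Put $I=[v_1,v_2]$ and $J=[v_3,v_4]$.

Write $X_i=q_F(U_i)$ with $U_i$ uniform. The unordered sample of the $U_i$ can be generated as follows.

1. Draw the number $n'$ of points in $I\cup J$, and the points outside $I\cup J$.
2. Draw $n'$ independent uniform pairs in $I\times J$.
3. Let $B$ be the $\Phi(Z)$-quantile of the binomial law with parameters $n'$ and $1/2$, where $Z$ is independent of the first two steps. Keep the first component of the first $B$ pairs and the second component of the others.

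Let $\Omega_n$ be the event that $n'\ge vn$, that at least $v_1n/2$ points lie below $v_1$, and that at most $t^*n$ points lie in $[0,v_4]$. It is determined by the first step, and $\mathbb P(\Omega_n)\to1$.

Let $F^{(j)}$ be the empirical distribution function obtained when $B=j$. Then $F^{(j+1)}-F^{(j)}$ equals $1/n$ on an interval and vanishes elsewhere. The length of this interval lies between $q_F(v_3)-q_F(v_2)$ and $q_F(v_4)-q_F(v_1)$. On $\Omega_n$, both functions take values in $[v_1/2,t^*]$ there. Consequently,
$$c\,[q_F(v_3)-q_F(v_2)]\le n[\rho_\psi(F^{(j+1)})-\rho_\psi(F^{(j)})]\le\frac2{v_1}[q_F(v_4)-q_F(v_1)]$$
for every $\psi\in\Psi$. The same bounds then hold for $\rho$.

On $\Omega_n$, let $H_n$ interpolate linearly the values $\sqrt n[\rho(F^{(j)})-b_n]$ at the points $(2j-n')/\sqrt{n'}$. Its slopes lie in a fixed interval $[a,b]\subset(0,\infty)$. Extend it to $\mathbb R$ with slope $a$, and put $H_n(z)=az$ off $\Omega_n$. Then $H_n$ is independent of $Z$. By the de Moivre–Laplace theorem, $(2B-n')/\sqrt{n'}-Z\to0$ in probability. Hence
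$$\sqrt n[\rho(F_n)-b_n]=H_n(Z)+o_{\mathbb P}(1).$$
Since $\mathbb P(|H_n(Z)|\le\epsilon)\le\epsilon/a$ for every $\epsilon>0$, the assertion about $a_n$ follows.

If $H_n(Z)$ converges in law along a subsequence, then $H_n(0)$ is tight along it. By the Arzelà–Ascoli theorem, $H_n$ is then tight for locally uniform convergence. Along a further subsequence $(H_n,Z)\Rightarrow(H,Z)$, where $H$ is independent of $Z$ and has difference quotients in $[a,b]$. The limit is the law of $H(Z)$, which lies in $\mathcal B$ by Remark 2.2. ∎

**Proof of Theorem 3.1(ii) and (iii).** Let $\mu$ be the law of $g_0(Z,W)$, with $g_0,a,b$ as in Definition 2.1. Apply Proposition 5.4 in Model I, with $\Lambda=b/a$ and $g(z,w)=(\sigma/a)g_0(z/\sigma,w)$. By (7) and positive homogeneity, the data $X_i=-cN_i$ with $c=Ma/\sigma$ give the limit $\mu$.

For (iii), apply Proposition 5.5 with $h=M\,q_\mu\circ\Phi$. The formula for $\mathcal L_\beta$ follows from (i)–(iii). ∎

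**Proof of Theorem 3.2.** We write $\tilde F$ for the distribution function to be constructed, and keep $F$ for that of $-N$.

*Step 1: smoothing.* Fix a small $\delta>0$. Choose a positive variable $\tilde\xi$ with a strictly positive $C^\infty$ density on $(0,\infty)$, such that $\lfloor\tilde\xi\rfloor=N$ and
$$\mathbb E[(\tilde\xi-k)1_{\{N=k\}}]\le\eta_k:=\delta\exp(-1/t_{k+1})\qquad(k\ge0).$$
Such a density is obtained by adding, to a sufficiently small positive smooth function, a narrow bump just to the right of each integer. Let $\tilde F=F_{-\tilde\xi}$.

Let $S,\tilde S$ be the survival functions of $N,\tilde\xi$. Let $S_n,\tilde S_n$ be their empirical versions, computed from the same sample. Write $I_\psi(S)=\int_0^\infty\psi(S(x))\,dx$, which equals $\rho_\psi(F)$ for a distortion function $\psi$. Put
$$\Delta_n(\psi)=[I_\psi(\tilde S_n)-I_\psi(\tilde S)]-[I_\psi(S_n)-I_\psi(S)].$$

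Every concave nondecreasing $\psi:[0,1]\to[0,1]$ satisfies $|\psi(u)-\psi(x)|\le|u-x|/x$. Hence $0\le I_\psi(\tilde S)-I_\psi(S)\le\sum_k\eta_k/t_{k+1}\le C\delta$.

Let $L$ be the largest index with $t_L\ge(\log n)^{-2}$. By the same inequality, the supremum over $\psi$ of the contribution of $[0,L)$ to $|\Delta_n(\psi)|$ has expectation at most $2L/\sqrt{nt_L}$. On $[L,\infty)$ we also use $0\le\psi(\tilde S_n)-\psi(S_n)\le n(\tilde S_n-S_n)$. The corresponding expectation is then at most $\sum_{k\ge L}\eta_k(n+1/t_{k+1})=o(1/n)$. Thus
$$\sup_\psi|\Delta_n(\psi)|=O_{\mathbb P}(n^{-1/2}\log^2n).\tag{14}$$
If $\psi$ is restricted to be constant on $[n^{-1/3},1]$, the supremum is $o_{\mathbb P}(n^{-1/2})$. Indeed, with probability tending to one, all four survival functions exceed $n^{-1/3}$ on $[0,L)$.

*Step 2: transfer.* For $v\in[0,1]$ let $\pi_v(x)=x+vx(1-x)$, a concave distortion function. The map $v\mapsto I_{\pi_v}(\tilde S)$ is affine with slope at least $t_2(1-t_1)$. So if $\delta$ is small, each concave distortion function $\psi$ determines $v(\psi)\in[0,1]$ such that $\bar\psi=\psi+\pi_{v(\psi)}$ satisfies
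$$I_{\bar\psi}(\tilde S)=I_\psi(S)+I_{\pi_{1/2}}(\tilde S).$$
Given $\rho=\sup_\Psi\rho_\psi$ of order $\theta$, let $\tilde\rho=\sup_\Psi\rho_{\bar\psi/2}$. This is again of order $\theta$, and
$$2[\tilde\rho(\tilde F_n)-\tilde\rho(\tilde F)]=\sup_{\psi\in\Psi}\big\{\rho_\psi(F_n)-\rho(F)+\Delta^*_n(\psi)\big\},\tag{15}$$
where $\Delta_n^*(\psi)=\Delta_n(\psi)+I_{\pi_{v(\psi)}}(\tilde S_n)-I_{\pi_{v(\psi)}}(\tilde S)$.

Both $\|\tilde S_n-\tilde S\|_1$ and $\|S_n-S\|_1$ are $O_{\mathbb P}(n^{-1/2})$. In particular, (14) also holds for $\Delta_n^*$. Part (i) now follows from Theorem 3.1(iii), applied to the desired law dilated by $2$.

*Step 3: a variant of Proposition 5.5.* Let $h\ge0$ be nondecreasing. Keep the sets $\mathcal T_m$ from the proof of that proposition, but take $\gamma=0$, $\theta=1/2$, $C_0=8$ and
$$\omega_k=1_{D'}(k),\qquad\tau_m(r)=\ell(r-t)+m^{-1/2}h_{d'}(w').$$
The limiting weights are now zero, and $P_{m,r}(t)\le0$ as before. Moreover $\sqrt n[P_{m,r}(s)-\ell(s-t)]\le Q$, with $Q$ as in (12) but without the term $5m^{-\gamma}d$.

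Cases 1 and 2 are unchanged. They give $Q\le h_d(w)+o(1)$ and $Q\le-\lambda$, respectively.

In Case 3 we have $\lambda(A'+\epsilon_m)=o(1)$, and $V_k\le0$ for $k>K$. If $D'$ contains an index $k\le K$, then $K'\le2K$, and by (b) these indices contribute at most $d'3^{d'}\sqrt{d/K}=o(1)$. So $Q\le o(1)\le h_d(w)+o(1)$. Lemma 5.1 therefore yields a risk measure $\rho$ of order $1/2$ with
$$M[\rho(F_n)-\rho(F)]=\ell(s^n-t)+n^{-1/2}h_d(w)+o_{\mathbb P}(n^{-1/2}).\tag{16}$$

*Step 4: proof of (ii).* We insert this $\rho$ into (15). Let $\psi_0=\chi_{4,2}/M$, in the notation of the proof of Lemma 5.1.

For large $n$, every $m\le\sqrt n$ falls under Case 2, since otherwise $n/m\le(2K+2)^9<\sqrt n$. For these $m$ we have $Q\le-n^{1/4}$. By (14), with probability tending to one they affect neither $\rho(F_n)$ nor the supremum in (15).

For $m>\sqrt n$, the function $\varphi_{m,r}$ is constant on $[n^{-1/3},1]$ by (10). Also $(p,p')\to(4,2)$, and $v(\psi_{m,r})\to v(\psi_0)$ by dominated convergence. So $\Delta_n^*(\psi_{m,r})=\Delta_n^*(\psi_0)+o_{\mathbb P}(n^{-1/2})$, uniformly in these $(m,r)$.

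With probability tending to one, $\ell(s^n-t)=M[I_{\psi_0}(S_n)-I_{\psi_0}(S)]$. Hence (15) and (16) give
$$2\sqrt n[\tilde\rho(\tilde F_n)-\tilde\rho(\tilde F)]=\sqrt n[I_{\bar\psi_0}(\tilde S_n)-I_{\bar\psi_0}(\tilde S)]+h_d(w)/M+o_{\mathbb P}(1).$$

The function $\bar\psi_0$ is Lipschitz and differentiable outside a finite set, and $\tilde S$ is strictly decreasing. By dominated convergence, with majorant $C\sqrt{\tilde S}$, the first term on the right equals
$$\sqrt n\int_0^\infty\bar\psi_0'(\tilde S)(\tilde S_n-\tilde S)\,dx+o_{\mathbb P}(1).$$
This is a normalized sum of independent copies of a centered variable $T$. Its variance $4\sigma^2$ is finite and positive, and $T$ does not depend on $h$ or on $d(\cdot)$.

The covariance of this sum with $Y_k$ is at most $\|T1_{\{N\ge k\}}\|_2$ in absolute value, which tends to zero as $k\to\infty$. So for fixed $d$ the sum is asymptotically independent of $(Y_k)_{k\in D}$. If $d(K)$ grows slowly enough, the right side therefore converges in law to $2\sigma Z+h(W)/M$. Take $h=2M\,q_\nu\circ\Phi$. ∎

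**Proof of Theorem 4.1.** Take $f$ and $M$ from Proposition 5.4 in Model II with $\Lambda=1$, and put
$$X_i=f(\xi_{i-1})-\xi_i.$$
This sequence is stationary and $2$-dependent, and it lies in $\mathcal X_{1/2}$. Since $\xi_{i-1}\xi_i=0$, we have $X_i^-=\xi_i$ and $X_i^+=f(\xi_{i-1})$. Hence (AE) holds, and $F(0)=1-t_1>3/4$.

Given $\mu$, let $g(z,w)=z+Mq_\mu(\Phi(w))$. By (7), with probability tending to one,
$$M\sqrt n[\rho(F_n)-\rho(F)]=\sqrt n[R(s^n)-R(t)]-n^{-1/2}\sum_{i=0}^{n-1}[f(\xi_i)-\mathbb Ef(\xi_1)].$$
Shifting the summation index changes the right side by $o_{\mathbb P}(1)$. By Proposition 5.4, it converges in law to $g(\sigma Z,W)-\sigma Z=Mq_\mu(\Phi(W))$. ∎

## A Appendix

**Lemma A.1.** *(i) Every law in $\mathcal B$ has a bounded density $p$ such that $p(x)\ge ce^{-Cx^2}$ almost everywhere, for some $c,C>0$.*

*(ii) If a probability density satisfies $p(x)\le Cp(y)$ whenever $|x-y|\le1$, then its law belongs to $\mathcal B$.*

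**Proof.** (i) Let $u_w$ be the inverse of $g(\cdot,w)$. The density of $g(Z,w)$ lies between $\phi(u_w(x))/b$ and $\phi(u_w(x))/a$, and $|u_w(x)|\le|x-g(0,w)|/a$. Integrate over $w$, using only $|w|\le1$ for the lower bound.

(ii) The density $p$ is the mixture of the densities
$$p_m(x)=\frac{p(x)\phi(x-m)}{(p*\phi)(m)},$$
where $m$ has density $p*\phi$. All constants below are independent of $m$. The hypothesis gives $p(x+v)/p(x)=e^{O(1+|v|)}$. With $u=x-m$, it follows that $p_m(x)=e^{-u^2/2+O(1+|u|)}$. It also follows that the mass of $p_m$ beyond $x$, on the side away from $m$, is
$$p_m(x)\int_0^\infty e^{-|u|v-v^2/2+O(1+v)}\,dv\asymp\frac{p_m(x)}{1+|u|}.$$
In particular, the masses on both sides of $m$ are bounded below.

Let $G_m$ be the distribution function of $p_m$, and put $z=\Phi^{-1}(G_m(x))$. By the bounds on Mills' ratio,
$$\frac{\phi(z)}{1+|z|}\asymp\min\{G_m(x),1-G_m(x)\}\asymp\frac{p_m(x)}{1+|u|}.$$
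Taking logarithms gives $1+|z|\asymp1+|u|$, and hence $\phi(z)\asymp p_m(x)$. The derivative $\phi(z)/p_m(x)$ of $G_m^{-1}\circ\Phi$ therefore lies in a fixed interval $[a,b]\subset(0,\infty)$. Remark 2.2 completes the proof. ∎
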